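# Iteration bounds for the piecewise-linear simplex algorithm that do not depend on the breakpoints

Claude

*Autonomous unpublished manuscript*

Fourer proved that the simplex algorithm for convex separable piecewise-linear programs can be made to stop after finitely many iterations, despite degeneracy and, under further conditions, despite infinitely many breakpoints. This paper replaces finiteness by bounds that depend only on the dimensions of the constraint matrix.

Consider a closed objective in $n$ variables, $m$ linear equations, and any basic feasible start. If an optimum exists, a deterministic selection rule reaches an optimal basis within $2^{(2+o(1))\sqrt{n\log_2 n}}$ iterations, and a second rule does so within $n\,2^{m+O(\sqrt m)}$. Otherwise an improving ray is found within $e^{2.6\sqrt m}$ iterations. Degenerate iterations are counted, and the number of breakpoints may be infinite. The rules solve auxiliary optimization problems, including the given one, so they bound the length of a simplex path but do not provide a faster solver.

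*Key words:* Piecewise-linear programming, simplex methods, degeneracy, pivot rules, monotone paths.

## 1. Introduction

The piecewise-linear (P-L) simplex algorithm of Fourer [3] minimizes a convex separable piecewise-linear function under linear constraints, and may cross many breakpoints in one iteration. Theorems 1 and 2 of [4] show that perturbation, or an extension of Bland's rule, makes the algorithm terminate when there are finitely many breakpoints. Properties 12–14 of [4] admit infinitely many, given a bounded optimal set or conditions on the growth or spacing of the objective. These results allow the number of iterations to grow without limit as breakpoints are added, even with three variables (see Section 6).

This paper shows that the dependence on the breakpoints can be removed. For every closed P-L objective and every basic feasible start, the entering and leaving variables can be selected so that the number of iterations is bounded as follows.

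| Situation | Iterations, degenerate ones included | Proved in |
|---|---|---|
| No optimum exists | $e^{2.6\sqrt m}$ | Theorem 1 |
| An optimum exists | $n\,2^{m+1}e^{2.6\sqrt m}$ | Theorem 2 |
| An optimum exists | $2^{(2+o(1))\sqrt{n\log_2 n}}$ | Theorem 3 |

The last line is the main result. Nothing is assumed about degeneracy, boundedness of the optimal set, or the size of the data. The selection rules consult optimal solutions of the program and of its subproblems. For explicitly listed rational data, they take polynomial time per iteration.

### Earlier work

A P-L program with finitely many breakpoints can be rewritten as a linear program with one variable per linear piece. One can then apply the randomized subexponential rules of Kalai [9], Matoušek, Sharir and Welzl [14], and Hansen and Zwick [6]. Quasi-polynomial bounds on path lengths are due to Kalai and Kleitman [8, 10], and the diameter bound has recently been refined by Liu, Ge and Ye [13]. All of the resulting bounds grow with the number of breakpoints.

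Kukharenko and Sanità [12] and Black, Kafer and Sanità [1] bound runs of degenerate pivots in linear programming. Their rules, like those below, are guided by a direction or solution computed separately. Methods for general separable convex objectives [7, 11] need not enumerate breakpoints, but they do not move between adjacent bases, and their bounds involve the numerical data. We know of no earlier bound on P-L simplex iterations in terms of $m$ and $n$ alone.

### Outline

The rest of this introduction fixes the terminology. Section 2 shows how to drive the slopes out of any family of intervals that contains no dual solution. Section 3 applies this to programs without an optimum, and reduces all others to a finite nondegenerate case. Section 4 shows how to reach a breakpoint adjacent to the optimum, and Section 5 builds the main rule on that procedure. Section 6 treats programs in which only some variables have many breakpoints, and explains why steps of intermediate length are needed.

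### Piecewise-linear programs

The problem is
$$
\text{Minimize } f(x)=\sum_{k=1}^n f_k(x_k)\quad\text{subject to } Ax=b,
$$
where $A=[a_1,\dots,a_n]$ has $m$ independent rows and $d=n-m\ge1$. Each $f_k$, written $[c/\gamma]_k$ in [4], is convex and is finite on an interval of positive length. Its breakpoints and slopes form strictly increasing sequences, indexed by consecutive integers and possibly infinite in either direction.

A *breakpoint* is always finite. A *piece* is a maximal interval of positive length on which $f_k$ is finite and linear. A breakpoint at which the domain ends has slope $-\infty$ on its left or $+\infty$ on its right. If breakpoints converge to a finite limit, then $f_k$ must tend to $+\infty$ there. These are the minimal assumptions of [4, Section 5] together with closedness, and they are in force throughout.

### The simplex algorithm

A *state* consists of a basis $B$, a feasible solution $x$ whose nonbasic variables lie at breakpoints, and, for each basic variable, a piece containing its value. The slope of that piece is written $c_i$. The slopes to the left and right of a nonbasic $x_j$ are written $c_j^-$ and $c_j^+$. A starting state is assumed to be given. An iteration has four steps.

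1. Solve $\pi B=c_B$. If $c_j^-\le\pi a_j\le c_j^+$ for every nonbasic $j$, stop. By the subgradient inequality, $x$ is optimal.
2. Choose a nonbasic $p$ with $\pi a_p>c_p^+$ or $\pi a_p<c_p^-$, and put $z_p=1$ or $-1$, respectively. Assign to $p$ the adjacent piece in that direction. Complete $z$ by $Az=0$, with its other nonbasic entries zero. The *rate* $\sum_{z_k\ne0}c_kz_k$ is negative.
3. Along $x+\theta z$, $\theta\ge0$, each moving variable meets the forward end of its piece, if there is one, and then any subsequent breakpoints. Call these meetings *events* and list them by increasing $\theta$, with ties in any order. Passing an event assigns the next slope to its variable. The event is *blocking* if the rate is then nonnegative or $+\infty$.
4. Stop at an event no later than the first blocking one, having passed all earlier events. Its variable becomes nonbasic, and $p$ replaces it in the basis unless it is $p$ itself. If no event is blocking, the algorithm may instead report a *ray* and stop.

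This is the algorithm of [4], with degeneracy accommodated as in its Sections 2 and 3, and with the ray test given by the second condition of its Property 11. Reporting a ray counts as an iteration.

If events accumulate at a finite $\theta$, closedness forces the rate to become positive earlier. Hence either some first blocking event has finitely many predecessors, or $f$ is finite and strictly decreasing on the whole ray. In the second case there is no optimum. Indeed, for any feasible $y$ and large $\theta$, every moving coordinate of $x+\theta z$ has passed that of $y$, so that $f'(y;z)\le f'(x+\theta z;z)<0$.

### Subproblems

Three operations will be used. Such devices go back to Bland's second rule [2] and its P-L version in [4].

* *Shifting* by $\pi$ subtracts $(\pi a_k)t$ from each $f_k(t)$. It changes no rate, and so changes no iteration.
* *Freezing* a nonbasic variable forbids it to enter. The *slice* is the set of solutions of $Ay=b$ that agree with $x$ in the frozen variables.
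* *Confining* a variable replaces $f_k$ by $+\infty$ beyond some breakpoint, while retaining the current value and any assigned piece.

Every iteration for a subproblem formed in this way is also an iteration for the original program.

## 2. Escape from a family of slopes

This section supplies the procedure that crosses arbitrarily many breakpoints. It considers only the ranges in which the slopes lie. Helly's theorem then identifies several variables, any one of which can safely be frozen at whichever breakpoint it meets.

Give each unfrozen variable a *window*, an interval $I_k\subseteq[-\infty,+\infty]$. A state is *inside* if the windows contain the slope of each basic variable and both slopes adjacent to each unfrozen nonbasic variable. An event is an *exit* if the slope beyond it lies outside its variable's window. An iteration that starts inside, and neither passes nor stops at an exit, ends inside.

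Let $Q(\mu,r)$ be the number of nonnegative integer vectors $(\nu_1,\dots,\nu_r)$ with $\sum_i i\nu_i\le\mu$. It vanishes for $\mu<0$, and for $\mu\ge0$ and $r\ge1$,
$$
Q(\mu,0)=1,\qquad Q(\mu,r)=Q(\mu,r-1)+Q(\mu-r,r). \tag{2.1}
$$
It is nondecreasing in both arguments. Write $Q=Q(m,d-1)$.

**Property 1.** *Suppose that the state is inside, and that no vector $\pi$ satisfies*
$$
\pi a_k\in I_k\quad\text{for all unfrozen }k. \tag{2.2}
$$
*Then there is a sequence of at most $Q$ iterations whose last member either reports a ray or stops at its first exit. The earlier iterations neither pass nor stop at an exit.*

**Proof.** Call a variable *watched* if its window is a single point. Watched variables are basic, and all their events are exits. Let $\mu$ be the number of unwatched basic variables, and $r$ the number of unfrozen nonbasic variables. Then $r\ge1$, since otherwise $c_BB^{-1}$ would satisfy (2.2). We prove the bound $Q(\mu,r-1)$ by induction on $\mu+r$.

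Let $r=1$, and let $p$ be the unfrozen nonbasic variable. For $\pi=c_BB^{-1}$, the number $\pi a_p$ lies outside $I_p$, which contains $c_p^-$ and $c_p^+$. Thus $p$ can enter, with some direction $z$.

Consider real vectors $v$, indexed by the basic variables and $p$, with $v_k\in I_k$. None has $\sum v_kz_k=0$, for then $v_BB^{-1}$ would satisfy (2.2). These vectors form a convex set containing the initial slopes, so
$$
\textstyle\sum_k v_kz_k<0\quad\text{for all such }v. \tag{2.3}
$$
Suppose that the first blocking event has no exit at or before it. If the slope beyond it is finite, (2.3) is contradicted directly. If that slope is infinite, the window contains all sufficiently large real slopes of the same sign, which again contradicts (2.3). So either there is a ray, or the iteration can stop at its first exit. One iteration suffices.

Now let $r\ge2$. The watched variables impose $m-\mu$ independent equations on $\pi$, defining an affine space of dimension $\mu$. The other $\mu+r$ conditions in (2.2) define convex subsets of this space with empty intersection. Helly's theorem [15, Theorem 21.6] says that some $\mu+1$ of these sets already have empty intersection; for a finite family, the sets need not be closed. Let $G$ consist of the other $r-1$ variables. System (2.2) remains unsolvable when the condition of any member of $G$ is deleted.

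If some member of $G$ is nonbasic, freeze it. Induction completes the sequence in at most $Q(\mu,r-2)$ iterations.

Otherwise, temporarily shrink the window of each member of $G$ to its current slope. The state is still inside and the system is still unsolvable. By induction, at most $Q(\mu-r+1,r-1)$ iterations produce a ray or a first exit from the smaller windows. A ray, or an exit from the original windows, completes the sequence. In the remaining case, a member of $G$ has become nonbasic and the state is inside the original windows. Restore those windows, freeze that member, and continue as before.

The total is at most $Q(\mu-r+1,r-1)+Q(\mu,r-2)$, which is $Q(\mu,r-1)$ by (2.1). □

The next estimate is the classical one for integer partitions.

**Property 2.** *$Q\le\min\{e^{2.6\sqrt m},\,(m+1)^{d-1}\}$.*

**Proof.** The second bound holds because each $\nu_i\le m$, and it settles the case $m=0$. For any $\tau>0$,
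$$
\ln Q\le \tau m-\sum_{i\ge1}\ln(1-e^{-\tau i})
=\tau m+\sum_{j\ge1}\frac1{j(e^{\tau j}-1)}\le\tau m+\frac{\zeta(2)}\tau .
$$
Take $\tau=\sqrt{\zeta(2)/m}$, and note that $2\sqrt{\zeta(2)}<2.6$. □

## 3. Finiteness, degeneracy and unboundedness

Let $S_k$ be the smallest interval of $[-\infty,+\infty]$ containing all slopes of $f_k$. The behavior of the program is decided by the system
$$
\pi a_k\in S_k,\qquad k=1,\dots,n. \tag{3.1}
$$
When it is unsolvable, Property 1 applies at once. When it is solvable, both infinite breakpoint sequences and degeneracy can be removed.

**Property 3.** *Suppose that (3.1) is solvable, and let $x^0$ be the starting solution. Then $f$ is bounded below on $Ax=b'$ for every $b'$. Moreover, the variables can be confined so that finitely many breakpoints remain, and so that every feasible $y$ with $f(y)\le f(x^0)$ lies strictly within the new bounds.*

**Proof.** Shift by a solution of (3.1). Each shifted term has a nonpositive slope and a nonnegative slope, with finitely many slopes between them. It therefore attains its minimum. Subtract this minimum to obtain a function $h_k\ge0$. On $Ax=b'$, the functions $f$ and $\sum h_k$ differ by a constant, which proves the first assertion.

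Each $y$ in the second assertion satisfies $h_k(y_k)\le\Delta$, where $\Delta=\sum_jh_j(x_j^0)$. Suppose that $h_k$ has infinitely many breakpoints to the right of a minimizer. Then $h_k\to+\infty$ along them: by closedness if they converge, and because the slopes are eventually positive and increasing if they diverge. Confine the variable at one of these breakpoints where $h_k>\Delta$. Treat the left side in the same way. □

The algorithm never increases $f$, so it never reaches the new bounds. Its optimality test therefore has the same outcome for the confined and original programs.

Call a program *regular* if it has finitely many breakpoints and no basic solution, feasible or not, has a basic variable at a breakpoint. The following is the perturbation argument of [4, Section 3].

**Property 4.** *A program with finitely many breakpoints can be made regular by changing $b$, while retaining the starting basis, nonbasic breakpoints and assigned pieces. This can be done so that every sequence of iterations for the changed program is also valid for the original, with the same outcomes of the optimality tests.*

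**Proof.** Number the starting basic variables $1,\dots,m$. Choose signs $\eta_i$ so that $x_i+\eta_i\varepsilon^i$ is interior to the assigned piece for small $\varepsilon>0$. Replace $b$ by $b+\sum_i\eta_i\varepsilon^ia_i$.

Every basic value in every basic solution is now a nonconstant polynomial in $\varepsilon$, because $a_1,\dots,a_m$ are independent. There are finitely many such polynomials and breakpoints. Hence the program is regular throughout some interval $0<\varepsilon\le\varepsilon_0$.

In this interval no basic value changes its piece. No two events tie, since a tie would yield a degenerate basic solution, so the order of events is also constant. Letting $\varepsilon\to0$ gives states and admissible orders of events for the original program. The rates and optimality tests do not involve $b$. □

In a regular program, every iteration that does not report a ray strictly lowers the objective. Thus a state minimizes $f$ on its slice exactly when the unfrozen variables pass the optimality test. If the program is also bounded below, it has no ray, and any sequence of iterations can be continued to such a state. Confinement preserves regularity and boundedness below.

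**Theorem 1.** *The program has an optimal solution if and only if (3.1) is solvable. If it has none, then from any state the P-L simplex algorithm can be made to report a ray within $Q\le e^{2.6\sqrt m}$ iterations.*

**Proof.** If (3.1) is solvable, Properties 3 and 4 give a regular program that is bounded below. A sequence leading to its optimum yields an optimal state of the original program. If (3.1) is unsolvable, apply Property 1 with $I_k=S_k$. There are no exits, so the outcome is a ray, and there is no optimum. □

Property 3 also shows that, whenever an optimum exists, only finitely many states can be visited. Any rule that never repeats a state then terminates, so the boundedness hypothesis in Property 12 of [4] is unnecessary.

## 4. Reaching a gate

By Section 3, it suffices to consider regular programs that are bounded below, as is done in this section and the next. The aim here is to reach a breakpoint adjacent to the optimum. The obstacle is that some variables already lie in their optimal pieces and may strike the ends of those pieces repeatedly.

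### Homes and gates

Fix a subproblem and an optimal state for it, with solution $x^*$ and dual vector $\pi^*$. Shift by $\pi^*$. Then $x_k^*$ minimizes each unfrozen term. The set $H_k$ of all minimizers of that term is its *home*, and is either a piece or one breakpoint. The finite ends of $H_k$ are its *gates*.

A variable is *at home* if $x_k\in H_k$, and is otherwise *away*. The *near gate* of an away variable is the end of $H_k$ closest to $x_k$. A point of the slice is optimal exactly when all unfrozen variables are at home.

**Property 5.** *Let the current state be nonoptimal. Let $V$ and $V'$ be disjoint sets of unfrozen variables that are at home and whose homes are pieces. Suppose that $x_k^*$ is a gate different from $x_k$ for each $k\in V'$, and that no unfrozen variable outside $V\cup V'$ is at a gate.*

*Then at most $2^{|V|}Q$ iterations bring some $k\in V'$ to $x_k^*$, or bring some unfrozen variable outside $V\cup V'$ to a gate. No variable leaves its home. Every away variable stays away on the same side, except that the last iteration may stop one at its near gate.*

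The proof chooses a direction of least norm and lets Property 1 produce a constraint that this direction violates. The increasing norm is the potential familiar from dual methods of quadratic programming [5].

**Proof.** Temporarily confine $V\cup V'$ to their homes. Let $F$ be the frozen set and $U\ne\emptyset$ the set of away variables. For $k\in U\cup V'$, put $\sigma_k=\operatorname{sign}(x_k-x_k^*)$. Define
$$
Z=\Big\{u:\ Au=0,\ \ u_F=0,\ \ \sigma_ku_k\ge0\ (k\in U\cup V'),\ \ \sum_{k\in U}\sigma_ku_k=1\Big\}.
$$

The iterations are grouped into rounds. At the start of a round, let $J$ be the set of members of $V$ at gates. Put $\tau_j=1$ at an upper gate and $\tau_j=-1$ at a lower gate. The polyhedron
$$
\{u\in Z:\ \tau_ju_j\ge0\ (j\in J)\} \tag{4.1}
$$
contains a positive multiple of $x-x^*$. Let $\bar u$ be its point of least Euclidean norm. Freeze $J_0=\{j\in J:\bar u_j=0\}$ for this round.

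For $k\in U$, let $\beta_k$ be the slope just outside $H_k$ on the side of $x_k$. It is finite and $\sigma_k\beta_k>0$. Assign windows as follows.

| Variable | Window |
|---|---|
| $k\in U$ | $[\beta_k,+\infty]$ if $\sigma_k=1$; $[-\infty,\beta_k]$ if $\sigma_k=-1$ |
| $k\in V'$ | $[0,+\infty]$ if $\sigma_k=1$; $[-\infty,0]$ if $\sigma_k=-1$ |
| $k\in V\setminus J_0$ | $[0,+\infty]$ if $\bar u_k>0$; $[-\infty,0]$ if $\bar u_k<0$; $[-\infty,+\infty]$ if $\bar u_k=0$ |
| Other unfrozen $k$ | $\{0\}$ |

The state is inside. For the nonbasic members of $V\setminus J_0$ this follows from $\tau_j\bar u_j>0$. The variables in the last row are interior to their homes, and so are basic with slope zero. The other cases are immediate.

If $\pi$ satisfied (2.2), all terms of $\sum_k(\pi a_k)\bar u_k$ would be nonnegative, and some term from $U$ would be positive. This is impossible because $A\bar u=0$. So Property 1 applies. There is no ray, and the round ends at an exit within $Q$ iterations.

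An exit by a variable outside $V$ gives the required conclusion, by inspection of the windows. An exit by $k\in V$ places that variable at a gate with $\tau_k\bar u_k<0$. By the choice of windows and by regularity, the hypotheses then still hold with the same $U$ and $\sigma$, and a new round begins.

It remains to count the rounds. Deleting the constraints of $J\setminus J_0$, which are slack at $\bar u$, shows that $\bar u$ is the unique point of least norm in
$$
Z_0=\{u\in Z:\ \tau_ju_j\ge0\ (j\in J_0)\}.
$$
The next round's polyhedron (4.1) lies in $Z_0$, because the members of $J_0$ have not moved. It excludes $\bar u$, because $\tau_k\bar u_k<0$. Hence the least norm strictly increases from round to round.

On the other hand, $\bar u$ is also the point of least norm in $\{u\in Z:u_{J_0}=0\}$, and so is determined by the set $J_0\subseteq V$. No such set can occur twice, and there are at most $2^{|V|}$ rounds. □

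### Programs with few constraints

Since $V'$ does not enter the bound, Property 5 already gives a number of iterations that is linear in $n$ for fixed $m$.

**Theorem 2.** *If the program has an optimal solution, then from any state the P-L simplex algorithm can be made to pass its optimality test within $n\,2^{m+1}Q$ iterations.*

**Proof.** Pass to a regular program and fix an optimal state. Its basic variables are interior to pieces, which are their homes. For each of its nonbasic variables, $x_k^*$ is a gate. Freeze each of the latter permanently as soon as it takes the value $x_k^*$; by regularity it is then nonbasic. The same $x^*$ and $\pi^*$ remain optimal for the slice.

While the state is nonoptimal, apply Property 5. Let $V$ consist of the variables of the optimal basis that are at home, and let $V'$ consist of all other unfrozen variables at home. Each application takes at most $2^mQ$ iterations, and either brings a new variable home or causes one to be frozen. There are at most $n+d\le2n$ applications. □

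## 5. A subexponential selection rule

The factor $2^{|V|}$ is affordable only when $V$ is small. The rule of this section therefore restricts $V$ to $s$ variables whose gates are least promising. It reaches a gate of some other variable, and optimizes with that variable frozen. The idea of optimizing over one hyperplane so that several others can never be met again is Kalai's [8, 9]. Here the hyperplane is reached by Property 5, and progress is measured by counting at most two breakpoints per variable.

### Live breakpoints

For an unfrozen variable $k$ of a subproblem with objective $f$, define
$$
\operatorname{val}(k,t)=\inf\{f(y):\ y\text{ in the slice},\ y_k=t\}.
$$
This function of $t$ is convex and is least at $x_k^*$. It is therefore nondecreasing as $t$ moves away from $x_k^*$.

A breakpoint $\gamma$ of $k$ is *live* if $\operatorname{val}(k,\gamma)\le f(x)$, and is otherwise *dead*. In particular, the near gate of an away variable is live. The *weight* of the subproblem is
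$$
W=\sum_{k\text{ unfrozen}}\min\{2,\ \text{number of live breakpoints of }k\}\le2n .
$$
Iterating, freezing and confining cannot increase any term of this sum.

### The rule

Fix an integer $s\ge1$. A subproblem is solved in stages of five steps. The procedure returns as soon as the state is optimal for that subproblem, discarding the confinements that it has made.

1. Find an optimal state and the homes. Confine each unfrozen variable at home to its home. Confine each away variable so that it cannot pass the far end of its home. The optimal state and homes are unchanged. All values in this stage refer to the confined objective.
2. Call the near gate of an away variable *exposed*, and likewise every gate of a variable at home. For each variable with a live exposed gate, let its *key* be such a gate of greatest value. Let $O$ consist of the $s$ variables whose keys have greatest value, or of all variables with keys if there are fewer than $s$.
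3. Apply Property 5 repeatedly, with $V'=\emptyset$ and with $V$ the members of $O$ currently at home. Stop, possibly before the first application, when an unfrozen variable $q$ is at a gate $\gamma$ and either $q\notin O$ or $H_q$ is a single point.
4. Freeze $q$, solve the resulting subproblem recursively, and unfreeze $q$.
5. Make one further iteration and begin a new stage, keeping the confinements of step 1.

Remaining choices may be settled by least index, with step 5 stopping at its first event.

**Property 6.** *Apart from its recursive call, a stage takes at most $2^{s+1}Q$ iterations. If it completes step 5, the weight falls by at least $s$.*

**Proof.** As long as step 3 has not stopped, every unfrozen variable at a gate belongs to $V$, and all homes in $V$ are pieces. Thus Property 5 applies. Each application ends the step or enlarges $V$. Step 3 therefore takes at most $\sum_{i=0}^s2^iQ=(2^{s+1}-1)Q$ iterations, and step 5 takes one.

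After step 4, the objective equals $\operatorname{val}(q,\gamma)$. If $H_q$ is a single point, this is the optimal value and the procedure returns. Suppose then that step 5 is reached, so that $q\notin O$.

By Property 5, the gate $\gamma$ was exposed in step 2. It was also live, since it was reached without increasing the objective. So $q$ had a key and was not selected. It follows that $|O|=s$, and that every key in $O$ has value at least $\operatorname{val}(q,\gamma)$. Step 5 strictly lowers the objective, after which all these keys are dead.

Consider $k\in O$. If it was at home in step 1, it has at most two breakpoints after confinement, and one live breakpoint has died. If it was away, its key is the near gate. By the monotonicity of $\operatorname{val}$, all breakpoints on that side of the home are now dead. At most one other breakpoint survived confinement, namely the far gate. If that gate is still live, the contribution of $k$ to $W$ has fallen from two to one. Otherwise it has fallen from at least one to zero. Thus each of the $s$ members of $O$ lowers the weight. □

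**Theorem 3.** *Suppose that the program has an optimal solution. For every integer $s\ge1$ and every starting state, the preceding rule, applied through Properties 3 and 4, passes the optimality test within*
$$
2^{s+1}\,Q\,\binom{d+\lfloor 2n/s\rfloor+1}{d} \tag{5.1}
$$
*iterations. For $s=\lceil\sqrt{n\log_2n}\,\rceil$, this is at most*
$$
2^{(2+o(1))\sqrt{n\log_2n}}\qquad(n\to\infty),
$$
*uniformly in $m$, $A$, $b$, the slopes and the breakpoints. For $s=1$ and fixed $d$, it is $O(n^{2d-1})$.*

**Proof.** Put $C=2^{s+1}Q$. Let $T(j,r)$ be the supremum of the number of iterations over subproblems with $r$ unfrozen nonbasic variables and weight less than $(j+1)s$. Then $T(j,0)=0$. Set $T(-1,r)=0$, since there are no subproblems of negative weight. Property 6 gives
$$
T(j,r)\le C+T(j,r-1)+T(j-1,r).
$$
Induction and Pascal's identity yield $T(j,r)+C\le C\binom{r+j+1}{r}$. Taking $r=d$ and $j=\lfloor2n/s\rfloor$ proves (5.1) for the regular program. Properties 3 and 4 transfer the sequence, and its final optimality test, to the original program.

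For $s=\lceil\sqrt{n\log_2n}\,\rceil$, put $h=\lfloor2n/s\rfloor+1=(2+o(1))\sqrt{n/\log_2n}$. Then
$$
\log_2\binom{d+h}{h}\le h\log_2\frac{e(n+h)}h=(1+o(1))\sqrt{n\log_2n}.
$$
Also $\log_2Q=O(\sqrt n)$ by Property 2. Adding $s+1$ gives the asymptotic bound. The last assertion follows from $Q\le(m+1)^{d-1}$. □

### The cost of selection

Suppose that the data are rational and that the breakpoints are finite in number and listed explicitly. Then the rules of Theorems 1–3 take polynomial time per iteration, for the following reasons.

The polynomials in Property 4 have coefficients of polynomial length. The usual lower bound on nonzero roots therefore supplies an $\varepsilon_0$ of polynomial length, and every state has polynomial length as well. Optimal states and values of gates are found by linear programming. The set $G$ in Property 1 is found by deleting conditions until the unsolvable system is minimal, each test being a linear program. The point $\bar u$ is found by convex quadratic programming.

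Only polynomially many such computations separate consecutive iterations. Both recursions have depth at most $n+1$, and every round, and every stage that does not return, makes an iteration.

## 6. Numbers of breakpoints and lengths of steps

When there are few breakpoints in all, the quasi-polynomial bounds of [8, 10] are smaller than (5.1). The first part of this section combines the two kinds of bound. The second shows that neither of the two obvious choices of step length can give a bound independent of the breakpoints.

### Variables with few breakpoints

Designate any $p$ variables as *heavy* and the rest as *light*. Let $M(p)$ be the largest number of iterations that Theorems 1 and 3 require, with the best $s$, on programs with at most $p$ variables. Thus $M(0)=0$ and $M(p)\le2^{(2+o(1))\sqrt{p\log_2p}}$. The next proof is the halving argument of [8, 10], with those two theorems as its base case.

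**Theorem 4.** *Suppose that an optimum exists, and that the light variables have fewer than $2^\ell$ breakpoints in all. Then from any state some sequence of at most*
$$
(M(p)+1)\,2^\ell\binom{d+\ell}{\ell}
$$
*iterations leads to a state that passes the optimality test.*

**Proof.** Pass to a regular program. The induction will cover regular subproblems that may be unbounded below, with either an optimal state or a ray as the goal; values of $-\infty$ are allowed. Let $t(\ell,r)$ be the worst-case length of a shortest sequence when there are $r$ unfrozen nonbasic variables and fewer than $2^\ell$ live light breakpoints. Only breakpoints of unfrozen variables are considered. Clearly $t(\ell,0)=0$.

Given a set $D$ of breakpoints, none currently occupied, *extend past $D$* by continuing each term linearly beyond the nearest member of $D$ on either side of its current value. This only removes breakpoints, and so preserves regularity. A sequence for the extended objective is valid for $f$ until it first meets $D$. The iteration may be stopped there, because no earlier event is blocking, and the breakpoint met is necessarily live. If $D$ is never met, the final optimality test or ray is valid for $f$.

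If no light breakpoint is live, extend past all of them. The unfrozen light variables are then basic and have linear costs. Eliminating them, and substituting the frozen values, leaves a program in at most $p$ variables with the same events and rates. Hence $t(0,r)\le M(p)$.

Otherwise suppose that $K$ light breakpoints are live, where $1\le K<2^\ell$. Let $G$ consist of the $\lceil K/2\rceil$ of least value. If no member of $G$ is occupied, extend past $G$ and all dead light breakpoints. Fewer than $2^{\ell-1}$ light breakpoints remain, so within $t(\ell-1,r)$ iterations the goal is attained or a member of $G$ is occupied.

Freeze the variable occupying that member, and solve the slice within $t(\ell,r-1)$ iterations. Unless this attains the goal, unfreeze the variable and make one more iteration. That member of $G$ and all light breakpoints outside $G$ are now dead, so fewer than $2^{\ell-1}$ are live. Therefore
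$$
t(\ell,r)\le2t(\ell-1,r)+t(\ell,r-1)+1 .
$$
Induction gives $t(\ell,r)+1\le(M(p)+1)2^\ell\binom{r+\ell}{\ell}$. □

For example, the bound is $n^{O(\log n)}$ if $O(\log^3n)$ variables have arbitrarily many breakpoints and the rest have polynomially many.

### Shortest and longest steps

The anti-cycling rules of [4] permit every nondegenerate step to end at the nearest breakpoint. At the other extreme, every step could minimize the objective on its line.

**Property 7.** *For every integer $L\ge1$, there is a program with $n=3$ and $m=1$, and a starting state, from which at least $L$ iterations are needed under either of the following restrictions:*

*(a) every iteration moves each variable within a single piece;*

*(b) every nondegenerate iteration ends at a minimizer of $f$ on its line.*

**Proof.** Let each $f_k$ interpolate $t^2$ at $0,\pm1,\pm2,\pm4,\dots,\pm2^L$, and be infinite for $|t|>2^L$. Impose $x_1+x_2+x_3=0$ and start at $(2^L,-2^{L-1},-2^{L-1})$. The only optimum is zero. Under (a), the first variable must traverse $L+1$ pieces.

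For (b), consider a permutation of $\pm(2^h,-2^{h-1},-2^{h-1})$ with $h\ge2$. An iteration holds one variable fixed. The mean of the other two is a breakpoint, so the unique minimizer on the line makes them equal. That minimizer is either the current point, or a point of the same form with $h-1$ in place of $h$. After $L-1$ nondegenerate iterations, the point is still nonzero. □

By contrast, Theorem 2 solves these programs in at most 24 iterations for every $L$. The freedom in [3, 4] to stop between the nearest breakpoint and the line minimum is thus used in an essential way. Whether the bound of Theorem 3 can be made quasi-polynomial in $n$, for arbitrary breakpoints, is left open.
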